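# The Changepoint Detectability Threshold of Dynamic Stochastic Block Models with Arbitrary Edge Autocorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline changepoint estimation in a multilayer stochastic block model in which distinct node pairs evolve independently, while the time series of each pair has an arbitrary unknown autocorrelation. No mixing, ergodicity or decay of correlations is assumed. Let $S$ be the squared signal-to-noise ratio of the change in a single layer, and let $\kappa\to\infty$ be its distance from the nearer end of the sequence. We determine the minimax detectability threshold, including its constant. For a bounded number $K$ of communities it is $S=2\pi^2/\log\kappa$. Above it, as $S\to0$, the optimal localization error is $\exp\{(2\pi^2+o(1))/S\}$, which does not depend on the number $T$ of layers. An explicit formula gives the threshold for growing $K$. The bounds are attained by a polynomial-time algorithm based on a discrete Hilbert transform.

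We assume balanced communities, connection probabilities of a common order, and $\gg K^4\log^4(KT)$ expected edges per layer. The upper bound also needs a preliminary clustering with vanishing error in every community. The constants are exact when the covariance on each side of the change is only required to be dominated, up to a factor $1+1/\log(KT)$, by a stationary one. If both sides must be strictly stationary, and the probabilities are at most $1/2$, we determine the constants to within a factor $\pi$.

## 1 INTRODUCTION

In most sequences of networks, edges remember their past. Friendships last, contacts come in bursts, and traffic follows the calendar. The minimax theory of network changepoints, however, has mainly been developed for independent layers (Wang et al. (2021); Bhattacharyya et al. (2020)). In that setting, Chatterjee, Mukherjee and Sadhukhan (2025) showed that community structure lowers the required signal strength. They located the detectability threshold for merges, splits and changes of connectivity, up to a factor involving the number of communities and a logarithm, and they left correlated layers open.

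The usual way to allow correlation is to assume that it decays at some rate, so that averaging still removes noise. Such an assumption is hard to check on data that may contain a change. We ask what is possible without it. One might expect that nothing is gained from a long sequence, since an edge may keep its state for as long as the window over which it is averaged, while every additional layer is another location to search.

This expectation is false. A stationary sequence has a fixed amount of variance to distribute over time scales, whereas a jump is present at every scale. One fixed filter turns this into a variance reduction by a factor $\pi^{-2}\log^2\kappa$, simultaneously for all autocorrelation functions. For a bounded number of communities, the search over locations costs only a factor of order $\log\kappa$, so the threshold tends to zero. Under the assumptions of Sections 2.1 and 3.1, we prove that both the gain and the cost are exact.

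## 2 CONTRIBUTIONS AND COMPARISON WITH RELATED WORKS

### 2.1 Setup

We observe undirected graphs $A^{(1)},\dots,A^{(T)}$ on $[n]$. Following Chatterjee et al. (2025), we describe merges and splits through the *lifted* membership vector $z\in[K]^n$, the common refinement of the pre-change and post-change partitions.

A *block* $b$ is an unordered pair of community labels, possibly equal. There are $p=K(K+1)/2$ blocks. We write $e\in b$ if the node pair $e$ has these labels, and $N_b$ for the number of such pairs. The *trajectory* of $e$ is $A_e=(A_e^{(t)})_{t\in[T]}$.

**Definition 2.1.** In a *dependent multilayer stochastic block model* with changepoint $\tau$, the trajectories are independent and, for $e\in b$,
$$\mathbb E A_e^{(t)}=\begin{cases}B_{0,b},&t\le\tau,\\ B_{1,b},&t>\tau.\end{cases}$$
Their laws are otherwise unrestricted and may differ from pair to pair.

Throughout, $\ell=\log(KT)$.

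**Definition 2.2.** A trajectory is *nearly stationary* on a time interval if it has a constant mean $P$ there, and its covariance matrix there is at most $(1+1/\ell)P(1-P)\Gamma$ in the positive semidefinite order, for some Toeplitz correlation matrix $\Gamma$. A model is *piecewise nearly stationary* if every trajectory is nearly stationary on $(0,\tau]$ and on $(\tau,T]$.

Every weakly stationary sequence is nearly stationary. This includes independent, Markov, long-memory, periodic and frozen edges. The two segments may be coupled in any way.

The *cushion* is $\kappa=\min\{\tau,T-\tau\}$, and the *signal strength* is
$$S=\sum_b \frac{N_b(B_{0,b}-B_{1,b})^2}{\sigma_b^2},\qquad \sigma_b^2=B_{1,b}(1-B_{1,b}).$$
Limits are taken along sequences of models with $T\to\infty$. The letters $c,C$ denote positive constants.

**Assumption 2.3.** All community sizes lie in $[cn/K,Cn/K]$. All entries of $B_0$ and $B_1$ lie in $[c\rho,C\rho]$ and are at most $1-c$. With $d=n\rho$, we have $nd\gg K^4\ell^4$.

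Under this assumption, $S\asymp n^3\|B_0-B_1\|_F^2/(K^2d)$.

Let $q_p$ be the inverse of the increasing convex function
$$\varphi_p(\lambda)=\tfrac12\{\lambda-p\log(1+\lambda/p)\}=\max_{0\le\theta<1}\tfrac12\{\theta(p+\lambda)+p\log(1-\theta)\},\qquad\lambda\ge0.\tag{1}$$
Then $q_p$ is concave and $q_p(0)=0$. The inequalities $\varphi_p(\lambda)\le\min\{\lambda/2,\lambda^2/(4p)\}$ and $\log(1+2y+2y^2)\le2y$ give
$$\max\{2x,2\sqrt{px}\}\le q_p(x)\le 2x+2\sqrt{px}.\tag{2}$$
Our threshold is the decreasing function
$$\Theta_K(m)=\frac{\pi^2\,q_p(\log m)}{\log^2 m}\sim\begin{cases}2\pi^2/\log m,&K^2\ll\log m,\\ \sqrt2\,\pi^2K/\log^{3/2}m,&K^2\gg\log m.\end{cases}$$

### 2.2 Our Contributions

Under Assumptions 2.3 and 3.1, we obtain the following for piecewise nearly stationary models with $\kappa\to\infty$. The lower bounds take $\kappa\le T/3$.

1. The minimax threshold for detection, and for estimation with error $o(\kappa)$, is $S=\Theta_K(\kappa)$. It is the same around every admissible matrix $B_1$.
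2. If $K^2S\to0$ and $S$ exceeds the threshold by a fixed factor, the minimax localization error is $\exp\{(2\pi^2+o(1))/S\}$.
3. A polynomial-time algorithm attains both bounds and returns a confidence set for $\tau$. It does not know $\rho$, $\kappa$, $S$ or the dependence.

The lower bounds survive, with $S$ divided by $\pi$, for strictly stationary segments with probabilities at most $1/2$.

### 2.3 Summary of Related Theoretical Results

- Chatterjee et al. (2025) assume independent layers. In our notation, their lower bound is $S\kappa\asymp K$, and their algorithm requires $S\kappa\gg K^2\log(KT/\kappa)$. Wang et al. (2021), Bhattacharyya et al. (2020) and Bhattacharjee et al. (2020) also assume independent layers.
- Jiang et al. (2023) estimate a changepoint in a block model with AR(1) edges, using exponential mixing. Wang et al. (2026) study online estimation in autoregressive multilayer block models.
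- For a single sequence with correlations $O(k^{-\beta})$, $0<\beta<1$, Ben Hariz et al. (2007) obtain localization error $O_P(S^{-1/\beta})$. Our second contribution identifies what replaces this polynomial rate when no decay is assumed.
- Enikeeva et al. (2020) find the detection boundary for a bump in stationary Gaussian noise in terms of the spectral density at zero. In our class that quantity need not exist, and all frequencies matter.
- Pešta et al. (2020) prove consistency of a changepoint estimator for panels with general within-panel dependence.

We know of no earlier sharp threshold over all autocorrelation functions, even for one Gaussian sequence (Corollary 4.4).

Several of our tools are classical. Lukács (1920) showed that conjugate Fourier sums grow logarithmically at a jump, and Cotlar (1955) studied the Hilbert transform of stationary sequences. Confidence statements obtained by inverting multiscale tests appear in Frick et al. (2014). Our lower bound uses electrical flows (Lyons and Peres (2016)) and a truncated second moment argument of the kind used for multiplicative chaos (Berestycki (2017)). Arias-Castro et al. (2008) study a related detection problem on trees.

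## 3 PROPOSED METHODOLOGY

### 3.1 Estimation of the Communities

Hold out each node pair independently with probability $\varepsilon_n\to0$. Compute $\hat z\in[K]^n$ from the held-out trajectories only. Let $E_b$ be the set of remaining pairs whose estimated labels form the block $b$.

**Assumption 3.1.** Up to a permutation of labels, $\hat z$ misclassifies $o_P(n/K)$ nodes.

*Remark 3.2.* This holds trivially if $z$ is known. Otherwise, fix $\theta\in[0,1]$. For each held-out pair, keep its first entry with probability $\theta$ and its last entry otherwise, and set all other pairs to zero. Whatever the dependence, the result is an ordinary block model with matrix $\varepsilon_n\{\theta B_0+(1-\theta)B_1\}$.

Let $\lambda$ be the smallest absolute eigenvalue of $\{\theta B_0+(1-\theta)B_1\}/\rho$. Suppose that Assumption 2.3 holds, $d\gg\log n$ and $d\lambda^2\gg K^3$, and let $\varepsilon_n\to0$ slowly. By Corollary 3.2 of Lei and Rinaldo (2015), spectral clustering misclassifies $O_P(nK^2/(\varepsilon_nd\lambda^2))=o_P(n/K)$ nodes.

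### 3.2 Contrasts within a Window

A *window* is a pair $(t,h)$, where $h$ is a power of two and $h\le t\le T-h$. For a probability vector $w$ on $[h]$, set
$$Y_e=\sum_{k=1}^h w_k\big(A_e^{(t+1-k)}-A_e^{(t+k)}\big)\in[-1,1].$$
We use two choices of $w$. The *flat filter* $w_k=1/h$ gives a CUSUM contrast. The *Hilbert filter* is
$$w_k=\frac{2}{\pi W_h}\Big(\frac1{2k-1}-\frac1{2h+1}\Big),$$
where $W_h$ makes the weights sum to one.

For each filter, put $a=K\ell$ and
$$U_b=\sum_{e\in E_b}Y_e,\qquad V_b=\sum_{e\in E_b}Y_e^2,\qquad D_b=V_b+a^2,\qquad Q=\sum_b\frac{U_b^2-V_b}{D_b}.$$
Let $\hat B_b$ be the average of $A_e^{(t+1)}$ over $E_b$, or zero if $E_b$ is empty, and put
$$F_b=|E_b|\hat B_b(1-\hat B_b)/W_h^2+a^2.$$

### 3.3 Estimation of the Changepoint

**Algorithm 1**

**Input:** $(A^{(t)})_{t\in[T]}$, the sets $E_b$, and a level $\alpha\in(0,1)$.

1. Put $\delta=\ell^{-1/3}$. For $h=2^j$, put $x_h=\log\{16h(j+1)(j+2)/\alpha\}$.
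2. Say that a window *fires* if $Q>(1+\delta)q_p(x_h)$ for either filter, or if $D_b>(1+\delta)F_b$ for the Hilbert filter and some $b$.
3. Given a segment $(s,s']$, attach to each $s<t<s'$ the window $(t,h)$ with the largest $h\le\min\{t-s,s'-t\}$. Call the segment *clean* if none of these windows fires.
4. Declare a change if $(0,T]$ is not clean.
5. Return $\widehat{\mathcal T}=\{s\in[T-1]:(0,s]\text{ and }(s,T]\text{ are clean}\}$, and let $\hat\tau$ be any element of it, if there is one.

A direct implementation takes $O(n^2T^2)$ operations.

### 3.4 Motivation behind the Estimation Algorithm

At $t=\tau$, both filters give $\mathbb EY_e=B_{0,b}-B_{1,b}$. They differ in their worst-case variance. If an edge has autocorrelation $e^{-k/h}$, the flat contrast has variance of the same order as a single observation. The Hilbert contrast always does better than that.

**Lemma 3.3.** *We have $\pi^{-1}(\frac12+\log h)\le W_h\le1+\log h$. If a sequence has covariance matrix at most $\sigma^2\Gamma$ on $(t-h,t+h]$, with $\Gamma$ a Toeplitz correlation matrix, then its Hilbert contrast has variance at most $\sigma^2/W_h^2$.*

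A window that straddles $\tau$ may violate this variance bound. Such a violation is itself evidence of a change, and the second condition in Step 2 detects it.

## 4 MAIN RESULTS

The proofs are in the supplementary material.

### 4.1 Lower Bound

Fix $z$ and $B_1$ satisfying Assumption 2.3. Both may be known to the statistician. Let $\mathcal P(S_0,\kappa)$ be the class of piecewise nearly stationary models with these parameters, signal strength at least $S_0$, cushion at least $\kappa$, and $|B_0-B_1|\le B_1/\ell$ entrywise.

**Theorem 4.1 (Lower Bound).** *Fix $\epsilon\in(0,1)$, and let $\kappa\to\infty$ with $\kappa\le T/3$.*

*i) Let $S_0=(1-\epsilon)\Theta_K(\kappa)$. There is a model $\mathbb P_0$ with strictly stationary trajectories and matrix $B_1$ throughout, such that every test $\phi$ satisfies*
$$\mathbb P_0(\phi=1)+\sup_{\mathbb P\in\mathcal P(S_0,\kappa)}\mathbb P(\phi=0)\ge1-o(1).$$
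*Moreover, for every $m'=o(\kappa)$,*
$$\sup_{\hat\tau}\ \inf_{\mathbb P\in\mathcal P(S_0,\kappa)}\mathbb P(|\hat\tau-\tau|\le m')\to0.\tag{3}$$

*ii) Let $m\to\infty$, $m\le\kappa$ and $S_0=(1-\epsilon)2\pi^2/\log m$. Then (3) holds for every $m'=o(m)$.*

*iii) If the entries of $B_1$ are at most $1/2$, then i) and ii) hold with $S_0/\pi$ in place of $S_0$ for the subclass whose trajectories are strictly stationary on each segment.*

### 4.2 Upper Bound

**Theorem 4.2 (Upper Bound).** *Apply Algorithm 1 to the model of Definition 2.1.*

*i) (Type-I error and coverage) If all trajectories are nearly stationary on $(0,T]$, a change is declared with probability at most $\alpha/2+o(1)$. If the model is piecewise nearly stationary, then $\mathbb P(\tau\in\widehat{\mathcal T})\ge1-\alpha-o(1)$.*

*ii) (Power and localization) Suppose that Assumptions 2.3 and 3.1 hold, $m\to\infty$, $m\le\kappa$ and $\log(1/\alpha)=o(\log m)$. If $S\ge(1+\epsilon)\Theta_K(m)$ for a fixed $\epsilon>0$, then with probability tending to one a change is declared and $\widehat{\mathcal T}\subseteq(\tau-m,\tau+m)$.*

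*iii) (Weak dependence) Fix $\beta\in(0,1]$. Suppose that, for every $h$, the average of any $h$ consecutive entries of a trajectory within a segment has variance at most $C\rho h^{-\beta}$, and that $T^\beta\le nd/(K^4\ell^2)$. Then the condition on $S$ in ii) may be replaced by $Sm^\beta\gg K\sqrt{\log m}+\log m$.*

Part i) needs no accuracy from $\hat z$, and part ii) needs no form of stationarity. For independent layers, part iii) with $m=\kappa$ is within a factor $\log\kappa$ of the lower bound of Chatterjee et al. (2025).

For $S\ge(1+\epsilon)\Theta_K(\kappa)$, part ii) applies with $m=\kappa^{1-\epsilon'}$ and $\epsilon'$ small, because $\Theta_K(m)\le(1-\epsilon')^{-2}\Theta_K(\kappa)$. Letting $\alpha\to0$ slowly, we see that $\Theta_K(\kappa)$ is the exact threshold for both detection and consistent estimation.

**Corollary 4.3.** *Suppose that Assumption 3.1 holds uniformly over $\mathcal P(S_0,\kappa)$, where $\kappa\le T/3$, $K^2S_0\to0$ and $\liminf S_0\log\kappa>2\pi^2$. Fix $\alpha,\epsilon\in(0,1)$. Uniformly over this class, Algorithm 1 has error at most $\exp\{(1+\epsilon)2\pi^2/S_0\}$ with probability at least $1-\alpha-o(1)$. On the other hand, (3) holds with $m'=\exp\{(1-\epsilon)2\pi^2/S_0\}$.*

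The same arguments settle the univariate Gaussian problem.

**Corollary 4.4.** *Observe $Z^{(t)}+v\mathbf 1\{t\le\tau\}$, $t\in[T]$, where $Z$ is a stationary Gaussian sequence with variance one and unknown mean and autocorrelation. Let $\kappa\le\tau\le T-\kappa$, with $\kappa\to\infty$ and $\kappa\le T/3$. For fixed $\epsilon\in(0,1)$, the minimax sum of errors for testing $v=0$ tends to zero against $|v|\ge(1+\epsilon)\pi\sqrt{2/\log\kappa}$, and tends to one against $|v|\ge(1-\epsilon)\pi\sqrt{2/\log\kappa}$.*

## 5 FUTURE DIRECTIONS

We have not closed the factor $\pi$ for strictly piecewise stationary binary trajectories. For large $K$ we know the threshold, but not the exact localization error just above it. The regime in which Assumption 3.1 fails is also open.

Dependence between pairs would have to be restricted in some way, since alternating between $B_0$ and $B_1$ with a common random phase produces a stationary sequence. Finally, our results are asymptotic on a logarithmic scale, and we have not studied finite-sample performance.

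## References

Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics*, 36:1726–1757.

Ben Hariz, S., Wylie, J. J., and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Annals of Statistics*, 35:1802–1826.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electronic Communications in Probability*, 22.

Bhattacharjee, M., Banerjee, M., and Michailidis, G. (2020). Change point estimation in a dynamic stochastic block model. *Journal of Machine Learning Research*, 21.

Bhattacharyya, S., Chatterjee, S., and Mukherjee, S. S. (2020). Consistent detection and optimal localization of all detectable change points in piecewise stationary arbitrarily sparse network-sequences. arXiv:2009.02112.

Chatterjee, S., Mukherjee, S. S., and Sadhukhan, T. (2025). Changepoint estimation in sparse dynamic stochastic block models under near-optimal signal strength. *AISTATS*.

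Cotlar, M. (1955). A unified theory of Hilbert transforms and ergodic theorems. *Revista Matemática Cuyana*, 1:105–167.

Enikeeva, F., Munk, A., Pohlmann, M., and Werner, F. (2020). Bump detection in the presence of dependency: Does it ease or does it load? *Bernoulli*, 26.

Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. *Journal of the Royal Statistical Society B*, 76:495–580.

Jiang, B., Li, J., and Yao, Q. (2023). Autoregressive networks. *Journal of Machine Learning Research*, 24.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43:215–237.

Lukács, F. (1920). Über die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe. *Journal für die reine und angewandte Mathematik*, 150:107–112.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

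Pešta, M., Peštová, B., and Maciak, M. (2020). Changepoint estimation for dependent and non-stationary panels. *Applications of Mathematics*, 65:299–310.

Wang, D., Yu, Y., and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. *Annals of Statistics*, 49:203–232.

Wang, F., Xu, H., and Yu, Y. (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.

---

# Supplementary Material

## A PROOFS OF THE MAIN RESULTS

Put $N=n^2/K^2$ and $\eta=1/(K\sqrt\ell)$. Assumption 2.3 gives $N_b\asymp N$ and $N\rho\gg K^2\ell^4$. Since $p\le K^2$, (2) gives
$$\eta p\le\ell^{-1/2}q_p(x)\qquad\text{for }x\ge1.\tag{4}$$

We use Bernstein's inequality in the following form. A sum of independent centred variables bounded by $y$, with total variance $u$, exceeds $\sqrt{8u\ell}+4y\ell$ in absolute value with probability at most $2e^{-4\ell}$.

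Both bounds rely on the next lemma. The lemmas are proved in Section B.

**Lemma A.1.** *Let $p\le K^2$. Let $G_1,\dots,G_p$ be independent, with variances $u_b\le1$. Suppose that they are centred Gaussians, or that each is a sum of independent centred variables bounded by $2/(K\ell)$. For large $\ell$, all $x\ge1$, $y>0$ and $\mu\in\mathbb R^p$:*

*(a) $\mathbb P(\max_b|G_b|>4\sqrt\ell)\le2pe^{-4\ell}$;*

*(b) $\mathbb P\big(\sum_b(G_b^2-u_b)>(1+C\ell^{-1/2})q_p(x),\ \max_b|G_b|\le4\sqrt\ell\big)\le2e^{-x}$;*

*(c) $\mathbb P(\sum_b(G_b^2-u_b)\le-y)\le e^{-y^2/(8p)}$ and $\mathbb P(|\langle\mu,G\rangle|\ge y)\le4\|\mu\|^4/y^4$.*

### A.1 Proof of the Lower Bound

We construct edges that stay constant on random time intervals, with lengths spread almost uniformly on a logarithmic scale. A step in the mean is then a linear combination of indicators of such intervals. The cost of hiding the step is the energy of a flow.

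**Lemma A.2.** *Let $M=3R$. There are $c_1,\dots,c_{M-1}>0$ with $\sum_kkc_k=1$ and, for each $x\in\{R,\dots,2R-1\}$, an antisymmetric function $f_x$ on $\{0,\dots,M-1\}^2$, such that*
$$\sum_{y'}f_x(y,y')=\mathbf 1\{y=x\}-\frac1M,\qquad \sum_{y>y'}\frac{f_x(y,y')^2}{c_{y-y'}}\le\mathcal E_M,$$
*where $\mathcal E_M\sim\pi^{-2}\log^2M$ as $R\to\infty$.*

We treat parts i) and ii) together, setting $m=\kappa$ in part i). Fix an integer $R$, large in terms of $\epsilon$. Constants in this subsection may depend on $R$ and $\epsilon$.

**Decomposition of a step.** Put
$$H=\lfloor\log_M\kappa\rfloor,\qquad J=\lfloor\log_Mm\rfloor,\qquad j_*=J-H\le0,\qquad J_0=\lceil J^{1/3}\rceil.$$
The candidate changepoints are
$$\tau=\kappa+\sum_{j_*<j\le J}x_jM^{J-j},$$
with $x_j=R$ for $j\le0$ and $x_j\in\{R,\dots,2R-1\}$ for $j\ge1$. They lie in $[\kappa,2\kappa)$, so their cushion is at least $\kappa$.

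Let $I_j=I_j(\tau)$ be the interval of $M^{J-j}$ integers starting at $\kappa+\sum_{j_*<i\le j}x_iM^{J-i}$. These intervals are nested, and $I_J=\{\tau\}$.

For integer intervals $\Lambda$, define coefficients $g_j(\Lambda)$, equal to zero except in the following cases.

- For $s\in I_{j_*}$, set $g_{j_*}\big((s-2\kappa,s]\big)=M^{-H}$.
- For $j>j_*$ and $0\le r<M^{J-j}$, put $s_y=\min I_{j-1}+r+yM^{J-j}$. For $0\le y'<y<M$, set $g_j\big((s_{y'},s_y]\big)=M^{j-J}f_{x_j}(y,y')$.

Let $\Psi_j(t)$ be the fraction of $s\in I_j$ with $t\le s$. For $t\ge1$, the sum $\sum_{\Lambda\ni t}g_j(\Lambda)$ equals $\Psi_{j_*}(t)$ if $j=j_*$. For $j>j_*$ it equals $\Psi_j(t)-\Psi_{j-1}(t)$, by antisymmetry and the first identity of Lemma A.2. Hence
$$\sum_j\sum_{\Lambda\ni t}g_j(\Lambda)=\mathbf 1\{t\le\tau\}.\tag{5}$$

**The null model.** Define a probability vector $(\omega_j)$ by spreading mass $1/R$ uniformly over $[j_*,0]$, mass $1/R$ over $[1,J_0]$, and mass $1-2/R$ over $(J_0,J]$. Each pair $e\in b$ is generated independently as follows.

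1. Draw a *level* $j$ from $(\omega_j)$.
2. If $j=j_*$, take the mesh to be $2\kappa$. Otherwise take it to be $kM^{J-j}$ with probability $kc_k$.
3. Cut $\mathbb Z$ into *cells* by a uniformly shifted grid with this mesh.
4. Give the cells independent Bernoulli$(B_{1,b})$ values $\xi_\Lambda$, and set $A_e^{(t)}=\xi_\Lambda$ for $t\in\Lambda$.

This defines $\mathbb P_0$, under which the trajectories are strictly stationary. We reveal all levels, grids and cell values, which can only help the statistician.

Let $\nu_j(\Lambda)$ be the probability that the level is $j$ and $\Lambda$ is a cell. It equals $\omega_jc_kM^{j-J}$ if $j>j_*$ and $|\Lambda|=kM^{J-j}$. It equals $\omega_{j_*}/(2\kappa)$ if $j=j_*$ and $|\Lambda|=2\kappa$. Therefore
$$\mathcal E^{(j)}:=\sum_\Lambda\frac{g_j(\Lambda)^2}{\nu_j(\Lambda)}\le\begin{cases}\mathcal E_M/\omega_j,&j>j_*,\\ 2M/\omega_j,&j=j_*,\end{cases}\qquad \frac{|g_j(\Lambda)|}{\nu_j(\Lambda)}\le\frac C{\omega_j}\le C\ell.\tag{6}$$

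**The alternatives.** For $e\in b$ of level $j$, put
$$\zeta_e=\frac1{\sqrt{N_b}}\sum_{\text{cells }\Lambda}\frac{g_j(\Lambda)}{\nu_j(\Lambda)}\,\frac{\xi_\Lambda-B_{1,b}}{\sigma_b}.$$
It has mean zero given the level and the grid. At most $M$ terms are nonzero, so
$$|\zeta_e|\le\eta_0:=C\ell/\sqrt{N\rho}=o(1/(K\ell)).$$
For $v\in[-1,1]^p$, let $\mathbb P_{\tau,v}$ have density $\prod_b\prod_{e\in b}(1+v_b\zeta_e)$ with respect to $\mathbb P_0$. By (5),
$$\mathbb E_{\tau,v}A_e^{(t)}=B_{1,b}+v_b\sigma_bN_b^{-1/2}\mathbf 1\{t\le\tau\},$$
so the signal strength is $\|v\|^2$.

Each pair has density within $1\pm\eta_0$. Its mean thus changes by a factor within $1\pm\eta_0$, and its covariance matrix is at most $1+\eta_0$ times its null covariance matrix. Since $\eta_0=o(1/\ell)$, the model belongs to $\mathcal P(\|v\|^2,\kappa)$.

**The priors.** In part i), call all levels *active* and put $\mathbb Q=\mathbb P_0$. Draw $v$ from $N(0,s\,\mathrm{Id}_p)$ with $s=(1+\epsilon/4)S_0/p$, conditioned on
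$$S_0\le\|v\|^2\le(1+\epsilon/2)S_0,\qquad\sum_bv_b^4\le CS_0^2/p.$$
The first event has probability bounded below uniformly in $p$. By Markov's inequality, so does the intersection if $C$ is large.

In part ii), put $v_b=\sqrt{S_0}$ in one block and $v_b=0$ elsewhere. We ignore the other blocks and read $p=1$ for the rest of this subsection. Call the levels $j\ge1$ active. The factors $1+v_b\zeta_e$ at levels $j\le0$ do not depend on the candidate $\tau$. Let $\mathbb Q$ be the law obtained from $\mathbb P_0$ by using only those factors.

In both parts, (2) gives
$$\|v\|^2\le(1-\epsilon/2)\frac{\pi^2q_p(\log m)}{\log^2m}\le\frac{C\sqrt p}{J},\qquad\sum_bv_b^4\le\frac C{J^2}.\tag{7}$$
In particular, $v\in[-1,1]^p$ eventually.

Let $\mathbb P_\tau$ be the mixture of $\mathbb P_{\tau,v}$ over $v$. Let $\zeta_e^{(i)}$ equal $\zeta_e$ if the level of $e$ is active and at most $i$, and zero otherwise. Put
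$$\mathcal L^{(i)}_\tau=\mathbb E_v\prod_b\prod_{e\in b}(1+v_b\zeta_e^{(i)}),\qquad\iota_i=\sum_{\text{active }j\le i}\mathcal E^{(j)}.$$
Then $\mathcal L_\tau^{(J)}=d\mathbb P_\tau/d\mathbb Q$, and $\sum_{e\in b}\mathbb E_{\mathbb Q}(\zeta_e^{(i)})^2=\iota_i$.

By (6), and because $f_x\ne0$, eventually $1\le\iota_{J_0}\le CJ_0^2$. Also $\iota_i\le\iota_{J_0}+iJ\mathcal E_M/(1-2/R)$. Recall that $J\log M\le\log m$ and $\mathcal E_M\sim\pi^{-2}\log M\log R$. For $R$ large and $J_0\le i\le J$, (7) now yields
$$\iota_i\|v\|^2\le o(\sqrt p)+(1-\epsilon/3)\frac{i\log R}{\log m}\,q_p(\log m)\le(1-\epsilon/4)\,q_p(i\log R).\tag{8}$$
The last step uses concavity and (2).

**Lemma A.3.** *Uniformly over the candidates, $\mathbb E_{\mathbb Q}(\mathcal L_\tau^{(J_0)})^2\le1+o(1)$ and $\mathbb P_\tau(\mathcal G_\tau)\to1$, where*
$$\mathcal G_\tau=\big\{\mathcal L_\tau^{(i)}\le R^{(1-\epsilon/8)i}\text{ for all }J_0\le i\le J\big\}.$$

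*Proof of Theorem 4.1 i) and ii).* Let $\bar{\mathbb P}_x$ be the uniform mixture of $\mathbb P_\tau$ over the candidates with $x_1=x$. We show that
$$d_{\mathrm{TV}}(\bar{\mathbb P}_x,\mathbb Q)\to0.\tag{9}$$
Let $\bar{\mathcal L}$ be the average of $\mathcal L_\tau^{(J)}\mathbf 1_{\mathcal G_\tau}$ over these candidates. By Lemma A.3, $\mathbb E_{\mathbb Q}\bar{\mathcal L}\to1$.

Draw two such candidates $\tau,\tau'$ independently. Let $i$ be the first index at which their digits differ, with $i=J$ if they coincide. Each value $i$ has probability at most $R^{2-i}$. At levels $j>i$, their coefficients are supported on different cells, since $I_{j-1}(\tau)$ and $I_{j-1}(\tau')$ are disjoint.

Let $\mathcal F_k$ be generated by all levels and grids, together with the cell values at levels at most $k$. For every $k\ge i$, it follows that
$$\mathbb E_{\mathbb Q}\big[\mathcal L_\tau^{(J)}\mathcal L_{\tau'}^{(J)}\mid\mathcal F_k\big]=\mathcal L_\tau^{(k)}\mathcal L_{\tau'}^{(k)}.$$

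If $i\le J_0$, take $k=J_0$. By Cauchy–Schwarz and Lemma A.3, the pair contributes at most $1+o(1)$ to the second moment.

If $i>J_0$, take $k=i$ and retain from $\mathcal G_\tau$ only the constraint on $\mathcal L_\tau^{(i)}$. Since $\mathbb E_{\mathbb Q}\mathcal L_{\tau'}^{(i)}=1$, the contribution is at most $R^{(1-\epsilon/8)i}$. Thus
$$\mathbb E_{\mathbb Q}\bar{\mathcal L}^2\le1+o(1)+\sum_{i>J_0}R^{2-\epsilon i/8}=1+o(1).$$
So $\bar{\mathcal L}\to1$ in $L^2(\mathbb Q)$. The truncation removed mass $o(1)$, which proves (9).

The testing claim follows because $\mathbb Q=\mathbb P_0$ in part i). For (3), the $R$ possible intervals $I_1$ are disjoint and have length at least $m/M^2\gg m'$. Any point is within $m'$ of at most two of them. By (9), the average success probability of any estimator is at most $2/R+o(1)$. Since $R$ can be arbitrarily large, (3) follows. ∎

*Proof of Theorem 4.1 iii).* For independent standard normal variables $\xi_{j,\Lambda}$, the sequence
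$$Z^{(t)}=\sum_j\sum_{\Lambda\ni t}\sqrt{\nu_j(\Lambda)}\,\xi_{j,\Lambda}$$
is stationary and Gaussian with variance one. Take $n_b$ independent copies in block $b$. Under the alternative, shift each $\xi_{j,\Lambda}$ by $v_bg_j(\Lambda)/\sqrt{n_b\nu_j(\Lambda)}$. By (5), this adds $v_bn_b^{-1/2}\mathbf 1\{t\le\tau\}$ to each copy.

Use the same priors and active levels, with $\mathbb Q$ carrying the shifts at inactive levels. For fixed $v$, the likelihood ratio of the active levels up to $i$ is exactly $\exp(\langle v,X\rangle-\iota_i\|v\|^2/2)$, where $X\sim N(\iota_iv,\iota_i\mathrm{Id}_p)$ under the alternative. Lemma A.3 holds for this experiment too, as noted in its proof. Beyond their first differing digit, two candidates shift disjoint coordinates. Hence (9) holds by the same argument, for any $n_b\ge1$.

Now declare each pair in block $b$ *live* independently with probability $2B_{1,b}$. A live pair receives its own copy of $Z$ and has $A_e^{(t)}=\mathbf 1\{Z^{(t)}>0\}$. The other pairs are always zero. Both segments are strictly stationary.

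Take $n_b=\lceil2(1+1/\ell)N_bB_{1,b}\rceil$. By Bernstein's inequality, with probability tending to one no block has more than $n_b$ live pairs. On that event the networks can be simulated from the Gaussian experiment, so (9) transfers to them.

The jump in block $b$ is $2B_{1,b}\{\Phi(v_b/\sqrt{n_b})-\frac12\}$, where $\Phi$ is the normal distribution function. It is $o(B_{1,b}/\ell)$, and the signal strength is at least
$$(1-o(1))\sum_b\frac{4N_bB_{1,b}\,v_b^2}{2\pi n_b}=(1-o(1))\frac{\|v\|^2}\pi.$$
Running the construction with $\epsilon/2$ in place of $\epsilon$ completes the proof. ∎

### A.2 Proof of the Upper Bound

Condition on the held-out pairs, their trajectories and $\hat z$. The remaining trajectories are independent and keep their laws.

For a window and a filter, put
$$\bar D_b=\mathbb ED_b,\qquad\bar B_b=\mathbb E\hat B_b,\qquad G_b=(U_b-\mathbb EU_b)/\sqrt{\bar D_b},\qquad u_b=\operatorname{Var}G_b.$$
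Let $\bar F_b$ be $F_b$ with $\bar B_b$ in place of $\hat B_b$. Since $\bar D_b\ge\max\{a^2,\operatorname{Var}U_b\}$, Lemma A.1 applies to the $G_b$.

We have $\operatorname{Var}V_b\le\bar D_b$ and, by concavity, $\operatorname{Var}(|E_b|\hat B_b)\le|E_b|\bar B_b(1-\bar B_b)$. Also $\bar D_b,\bar F_b\ge a^2$ and $W_h\ge c$. There are at most $T^2$ windows. Bernstein's inequality and Lemma A.1(a) therefore give an event $\Omega$ of probability $1-o(1)$ on which, for all windows, filters and blocks,
$$|D_b/\bar D_b-1|\le C\eta,\qquad|F_b/\bar F_b-1|\le C\eta,\qquad|G_b|\le4\sqrt\ell.$$
On $\Omega$ we also have
$$V_b/D_b=1-a^2/D_b=\mathbb EV_b/\bar D_b+O(\eta).\tag{10}$$

*Proof of Theorem 4.2 i).* Consider a window inside a segment on which all trajectories are nearly stationary. Then $\mathbb EY_e=0$, so $u_b=\mathbb EV_b/\bar D_b$.

For the Hilbert filter, Lemma 3.3 and concavity give $\bar D_b\le(1+1/\ell)\bar F_b$. Since $\delta\gg\ell^{-1/2}$, the variance condition does not fire on $\Omega$.

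For either filter, (10) shows that on $\Omega$,
$$Q\le(1+C\eta)\sum_b(G_b^2-u_b)+C\eta p.$$
By (4) and Lemma A.1(b), the probability that $\Omega$ holds and the window fires is at most $4e^{-x_h}$.

A segment has at most $2h$ attached windows of half-width $h$. The probability that $\Omega$ holds and the segment is not clean is thus at most
$$\sum_h8he^{-x_h}\le\frac\alpha2\sum_{j\ge0}\frac1{(j+1)(j+2)}=\frac\alpha2.$$
Apply this to $(0,T]$, or to $(0,\tau]$ and $(\tau,T]$. ∎

For $e\in b$, write $\Delta_e=\Delta_b=B_{0,b}-B_{1,b}$. The next lemma shows that estimating the labels loses a vanishing fraction of the signal.

**Lemma A.4.** *Under Assumptions 2.3 and 3.1, with probability tending to one, we have $|E_b|\sim N_b$ and, at $t=\tau$, $\bar B_b(1-\bar B_b)\sim\sigma_b^2$, uniformly in $b$. Moreover,*
$$\sum_b\frac{(\sum_{e\in E_b}\Delta_e)^2}{N_b\sigma_b^2}\ge(1-o(1))S.$$

*Proof of Theorem 4.2 ii) and iii).* We may assume that $\epsilon<1$ and that the conclusions of Lemma A.4 hold. It suffices to show that, with probability tending to one, all windows $(\tau,h)$ with $m/2\le h\le\kappa$ fire. Indeed, one such window is attached to $(0,T]$, one to $(0,s]$ for each $s\ge\tau+m$, and one to $(s,T]$ for each $s\le\tau-m$. For these $h$ we have $x_h\sim\log h$ uniformly.

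Fix such a window and a filter, and put $\mu_b=\sum_{e\in E_b}\Delta_e/\sqrt{\bar D_b}$. We have $\mathbb EV_b=\operatorname{Var}U_b+\sum_{e\in E_b}\Delta_e^2$ and $\sum_e\Delta_e^2\le S$. By (10), on $\Omega$,
$$Q\ge(1-C\eta)\Big\{\|\mu\|^2+2\langle\mu,G\rangle+\sum_b(G_b^2-u_b)\Big\}-C\eta p-\frac S{a^2}.$$
Suppose that, uniformly in $h$,
$$\|\mu\|^2\ge(1+\epsilon/2)q_p(x_h)\qquad\text{and}\qquad\|\mu\|^2\gg S/a^2.\tag{11}$$
Apply Lemma A.1(c) with $y=\epsilon\|\mu\|^2/20$. By (2), the exceptional probability is at most $C_\epsilon x_h^{-2}$. Outside the exceptional event, (4) gives
$$Q\ge(1-3\epsilon/20-o(1))\|\mu\|^2>(1+\delta)q_p(x_h).$$
The sum of $x_h^{-2}$ over powers of two $h\ge m/2$ is $O(1/\log m)$. It therefore remains to show, for each window, that (11) holds for one filter or that the variance condition fires on $\Omega$.

For ii), use the Hilbert filter. If $\bar D_b>(1+2\delta)\bar F_b$ for some $b$, the variance condition fires on $\Omega$. Otherwise, since $a^2W_h^2\le CK^2\ell^4\ll N\rho$, Lemma A.4 gives $\bar D_b\le(1+o(1))N_b\sigma_b^2/W_h^2$ for all $b$. Hence
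$$\|\mu\|^2\ge(1-o(1))\,S\,\pi^{-2}\log^2h.$$
Since $\Theta_K(m)\sim\Theta_K(m/2)\ge\Theta_K(h)$, this implies (11).

For iii), use the flat filter. The hypotheses give $a^2\le N\rho h^{-\beta}$ and $\bar D_b\le C(N\rho h^{-\beta}+\rho S)$. By Lemma A.4,
$$\|\mu\|^2\ge c\min\{Sh^\beta,N\}.$$
The function $q_p(\log h)/h^\beta$ decreases once $\log h>1/\beta$, so $Sh^\beta\gg q_p(x_h)$. Also $N\gg K^2\ell^4\gg q_p(x_h)$. Finally, $S\le Cn^2\rho$ gives $S/a^2\ll\min\{Sh^\beta,N\}$. Thus (11) holds. ∎

### A.3 Proofs of the Corollaries

*Proof of Corollary 4.3.* We may take $\epsilon$ small. For $\log m=(1+\epsilon)2\pi^2/S_0$, we have $m\le\kappa$ and $p=o(\log m)$. Hence $\Theta_K(m)\sim S_0/(1+\epsilon)$, and Theorem 4.2 applies. For the converse, use Theorem 4.1 ii) with $\log m=(1-\epsilon/2)2\pi^2/S_0$. ∎

*Proof of Corollary 4.4.* Take $\alpha=1/\log\kappa$. Reject if the Hilbert contrast $Y$ satisfies $W_h|Y|>\sqrt{2x_h}$ in some window attached to $(0,T]$. By Lemma 3.3, $W_hY$ is Gaussian with variance at most one, so the type-I error is at most $\sum_h4he^{-x_h}\le\alpha$.

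At $t=\tau$, we have $h\ge\kappa/2$, and $W_hY$ has mean $W_hv$. When $|v|\ge(1+\epsilon)\pi\sqrt{2/\log\kappa}$, its absolute value exceeds $\sqrt{2x_h}$ by a diverging amount.

The converse is (9) for the Gaussian experiment with $K=p=n_b=1$. That argument does not use Assumption 2.3. ∎

## B PROOFS OF VARIOUS LEMMAS

Throughout this section, $\gamma(k)=\sum_{j=1}^{|k|}1/(2j-1)$.

*Proof of Lemma 3.3.* We have $W_h=\frac2\pi\{\gamma(h)-h/(2h+1)\}$ and
$$1+\tfrac12\log\tfrac{2h+1}3\le\gamma(h)\le1+\log h.$$
This gives the bounds on $W_h$.

By the Carathéodory–Toeplitz theorem, $\Gamma_{st}=\int e^{i(s-t)\theta}\,\Pi(d\theta)$ for a probability measure $\Pi$. The variance of $W_hY_e$ is therefore at most
$$\sigma^2\int\Big\{\frac4\pi\sum_{k=1}^h\Big(1-\frac{2k-1}{2h+1}\Big)\frac{\sin((2k-1)\theta/2)}{2k-1}\Big\}^2\,\Pi(d\theta).$$
The expression in braces is a Fejér mean of the function $\operatorname{sgn}(\sin x)$, evaluated at $x=\theta/2$. The Fejér kernel is a probability density, so this expression lies in $[-1,1]$. ∎

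*Proof of Lemma A.1.* Part (a) follows from Bernstein's inequality or the Gaussian tail bound.

For (b), put $r=4\sqrt\ell$ and $\omega=1+16\eta$. The inequality $e^y\le1+y+(1+|y|)y^2/2$ for $|y|\le1$ gives
$$\mathbb Ee^{yG_b}\le e^{\omega u_by^2/2}\qquad\text{for }|y|\le2r.$$
This also holds in the Gaussian case. Let $Z$ be an independent standard normal variable, $0<\theta<1$ and $s=\theta/\omega$. If $|G_b|\le r$, then
$$\mathbb E_Z\big[e^{\sqrt sZG_b}\mathbf 1\{|Z|\le2r\}\big]=e^{sG_b^2/2}\,\mathbb P_Z(|Z+\sqrt sG_b|\le2r)\ge(1-2e^{-8\ell})e^{sG_b^2/2}.$$
The left side has expectation at most $(1-\theta u_b)^{-1/2}$. Since $e^{-y/2}(1-y)^{-1/2}$ increases on $[0,1)$,
$$\mathbb E\big[e^{\theta(G_b^2/\omega-u_b)/2}\mathbf 1\{|G_b|\le r\}\big]\le\frac{e^{-\theta/2}(1-\theta)^{-1/2}}{1-2e^{-8\ell}}.$$
Multiply over $b$, and apply Markov's inequality and (1). The probability that $\max_b|G_b|\le r$ and $\sum_b(G_b^2/\omega-u_b)>q_p(x)$ is at most $2e^{-x}$. When the last inequality fails, $\sum_b(G_b^2-u_b)\le\omega q_p(x)+16\eta p$. Now use (4).

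For (c), both $G_b$ and $\langle\mu,G\rangle/\|\mu\|$ have fourth moment at most $4$. The second bound is then Markov's inequality. The first follows from $\mathbb Ee^{-s(G_b^2-u_b)}\le e^{2s^2}$ for $s\ge0$. ∎

*Proof of Lemma A.2.* For $k\ne0$, put $c_k^0=1/(4k^2-1)$. We have
$$\sum_{k\ne0}c^0_k(1-\cos k\theta)=\frac\pi2\Big|\sin\frac\theta2\Big|,\qquad\gamma(k)=\frac14\int_0^\pi\frac{1-\cos k\theta}{\sin(\theta/2)}\,d\theta.$$
The first identity is the Fourier series of $|\sin(\theta/2)|$. The second follows by taking differences in $k$. Pairing $k$ with $-k$, we obtain
$$\sum_{k\ne0}c_k^0\{\gamma(y+k)-\gamma(y)\}=\frac\pi8\int_0^\pi\cos(y\theta)\,d\theta=\frac{\pi^2}8\mathbf 1\{y=0\}.\tag{12}$$

Translate the vertex set so that $x=0$. It then contains $[-R,R]$. For distinct $y,y'\in[-R,R]$, put
$$f'(y,y')=\frac8{\pi^2}c^0_{y-y'}\{\gamma(y')-\gamma(y)\},$$
and put $f'=0$ elsewhere. By (12), $\sum_{y'}f'(y,y')=\mathbf 1\{y=0\}-\psi(y)$, where
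$$\psi(y)=\frac8{\pi^2}\mathbf 1\{|y|\le R\}\sum_{|y'|>R}c^0_{y-y'}\{\gamma(y')-\gamma(y)\}\ge0.$$
Antisymmetry gives $\sum_y\psi(y)=1$. Summation by parts gives
$$\sum_{y>y'}\frac{f'(y,y')^2}{c^0_{y-y'}}=\frac8{\pi^2}\sum_y\gamma(y)\psi(y)\le\frac8{\pi^2}\gamma(R)=\frac4{\pi^2}\log R+O(1).$$

For $y,k\ge0$, we have $\gamma(y+k)-\gamma(y)\le2\log\{1+k/(y+1)\}$. Hence, for $0\le y\le R$ and $\theta\in\{1/4,3/4\}$,
$$\psi(\pm y)\le C\sum_{k\ge R+1-y}k^{-2}\Big(\frac k{y+1}\Big)^\theta\le C(y+1)^{-\theta}(R+1-y)^{\theta-1}.$$
Take $\theta=1/4$ for $y\le R/2$ and $\theta=3/4$ otherwise. This yields $\sum_y\psi(y)^2\le C/R$.

On all $M$ vertices, put $f''(y,y')=\{\psi(y)-\psi(y')\}/M$. Then $\sum_{y'}f''(y,y')=\psi(y)-1/M$. Since $c^0_k\ge1/(4M^2)$ for $k<M$, the energy of $f''$ with respect to $c^0$ is at most $4M\sum_y\psi(y)^2=O(1)$.

The function $f_x=f'+f''$ has the required row sums. By the triangle inequality, its energy with respect to $c^0$ is at most $(4\pi^{-2}+o(1))\log M$. Finally, divide $c^0$ by $\sum_{k=1}^{M-1}kc^0_k=\frac14\log M+O(1)$, which multiplies the energy by the same quantity. ∎

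*Proof of Lemma A.3.* For independent draws $v,v'$ from the prior,
$$\mathbb E_{\mathbb Q}(\mathcal L_\tau^{(J_0)})^2=\mathbb E\prod_b(1+v_bv'_b\iota_{J_0}/N_b)^{N_b}\le\mathbb Ee^{\iota_{J_0}\langle v,v'\rangle}.$$
In part ii), this is at most $e^{CJ_0^2/J}$. In part i), the prior is invariant under sign changes of coordinates. Using $\cosh y\le e^{y^2/2}$ and (7), we get the bound $e^{CJ_0^4/J^2}$. Both bounds tend to one.

For the second claim, fix $v$ in the support of the prior and work under $\mathbb P_{\tau,v}$. For $J_0\le i\le J$, abbreviate
$$\iota=\iota_i,\qquad q=q_p(i\log R),\qquad X_b=\sum_{e\in b}\zeta_e^{(i)}.$$
Then $\mathbb EX_b=\iota v_b$ and $\operatorname{Var}X_b\le(1+\eta_0)\iota$. The sum $\sum_{e\in b}(\zeta_e^{(i)})^2$ has mean within $(1\pm\eta_0)\iota$ and variance at most $2\eta_0^2\iota$. By Bernstein's inequality, with probability tending to one it is at least $(1-\eta)\iota$ for all $b$ and $i$.

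On that event, put $\iota'=(1-2\eta)\iota$. The inequality $\log(1+y)\le y-(1-|y|)y^2/2$ for $|y|\le1/2$ gives, for every $v'$ in the support,
$$\prod_b\prod_{e\in b}(1+v'_b\zeta_e^{(i)})\le\exp\big(\langle v',X\rangle-\iota'\|v'\|^2/2\big).\tag{13}$$

Apply Lemma A.1 with
$$G_b=\frac{X_b-\iota v_b}{\sqrt{(1+\eta_0)\iota}},\qquad\mu=v\sqrt{\frac\iota{1+\eta_0}},\qquad x=\sqrt i,\qquad y=\frac{\epsilon q}{100}.$$
By (8), $\|\mu\|^2\le(1-\epsilon/4)q$. By (2) and (4), both $q_p(\sqrt i)$ and $\eta p$ are $o(q)$. It follows that
$$\|X\|^2/\iota'\le(1+C\eta)\|G+\mu\|^2\le p+(1-\epsilon/5)q,\tag{14}$$
except with probability $2pe^{-4\ell}+2e^{-\sqrt i}+C/i^2$. These probabilities sum to $o(1)$ over $J_0\le i\le J$.

In part i), the prior is at most a constant times $N(0,s\,\mathrm{Id}_p)$. Put $\theta=s\iota'/(1+s\iota')$. Integrating (13), and using (14), (1) and convexity of $\varphi_p$, we get
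$$\mathcal L_\tau^{(i)}\le C(1-\theta)^{p/2}e^{\theta\|X\|^2/(2\iota')}\le Ce^{\varphi_p((1-\epsilon/5)q)}\le CR^{(1-\epsilon/5)i}.$$
In part ii), $p=1$ and $q\sim2i\log R$, so
$$\log\mathcal L_\tau^{(i)}\le X^2/(2\iota')\le(1-\epsilon/5+o(1))\,i\log R.$$
Since $i\ge J_0\to\infty$, either bound implies $\mathcal G_\tau$.

In the Gaussian experiment, the second moment equals $\mathbb Ee^{\iota_{J_0}\langle v,v'\rangle}$, the bound (13) holds for the likelihood ratio deterministically, and the $G_b$ are Gaussian. The rest of the proof is unchanged. ∎

*Proof of Lemma A.4.* Relabel $\hat z$ so that it misclassifies $\mathcal M=o(n/K)$ nodes, which is possible with probability tending to one. By Hoeffding's inequality and $N\gg\ell$, each true block loses $o(N)$ pairs to the hold-out, uniformly. Each true or estimated block contains at most $C\mathcal Mn/K=o(N)$ pairs with a misclassified endpoint. All means are of order $\rho$ and bounded away from one, so the first two claims follow.

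For $e\in E_b$, put $\hat\Delta_e=\Delta_b$. Summing over the misclassified endpoints gives
$$\sum_b\sum_{e\in E_b}(\Delta_e-\hat\Delta_e)^2\le C\mathcal M\frac nK\|B_0-B_1\|_F^2=o(\rho S).$$
By Cauchy–Schwarz, the quadratic form in the lemma is $o(S)$ when evaluated at $\Delta-\hat\Delta$. At $\hat\Delta$ it equals $\sum_b|E_b|^2\Delta_b^2/(N_b\sigma_b^2)\sim S$. The triangle inequality completes the proof. ∎
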